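\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Davg}{\bar{D}_{\text{avg}}}
\newcommand{\Dmax}{\bar{D}_{\text{max}}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{A Counting Proof of Queueing Delay Minimization in Overloaded Multi-Stage Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wu, Wu and Modiano on queueing delay under overload. The theorem concerns an initially empty multi-stage fluid network with constant arrival rates and unlimited link capacity. It states that every static rate-proportional policy with maximum throughput minimizes both the average delay and the maximum ingress delay. Our proof counts departures to bound the delay of every policy, and then observes that a rate-proportional network releases packets exactly as a single queue would. It covers any number of layers and nodes, treats empty and backlogged queues together, and gives optimality against time-varying policies as well. Its equality case identifies all static policies that attain the bound. As a consequence, the necessary condition conjectured by the same authors is false as stated, but holds in fully connected overloaded networks whenever the links in use between each pair of adjacent layers form a connected graph on those layers.
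\end{abstract}

\section{Introduction}

When traffic enters a network faster than it can leave, backlogs grow under every policy. The link rates still decide where the backlogs form and which packets wait in them. Fluid models have been used to balance the growth of these backlogs \cite{GT} and to explain the loss of throughput under overload \cite{SW}.

This paper concerns the \emph{delay} of the packets that arrive during an overload of bounded duration. Wu, Wu and Modiano \cite{WWM} call a static policy \emph{rate-proportional} if the ratio of ingress rate to egress rate is constant within each layer. Their main theorem \cite[Theorem~3]{WWM} says that, from an empty start and with unlimited link capacity, such a policy minimizes two delay metrics at once, provided that it has maximum throughput.

The proof in \cite[Appendix~B]{WWM} expands the average delay over all paths as a rational function of the link rates. It minimizes this function by applying the Cauchy--Schwarz inequality layer by layer, and then combines the equality conditions. The calculation is written out for the average delay in a $2\times2\times2$ network in which no node has spare egress rate. Larger networks, the other rate regimes, and the second metric are left to the reader. This is the only earlier proof that we know. We have not examined the text of the related thesis \cite{Wu}.

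We avoid the optimization by looking at departure times. Consider the introductory example of \cite{WWM}, in which sources of rates $8$ and $3$ feed a server of rate $2$ over links of rates $2$ and $0.75$. Each source receives four times as much as it sends, so a packet that arrives at either source at time $t$ reaches the server at time $4t$. By then the server has received $11t$ units, so the packet leaves at time $5.5t$. The $11T$ units that arrive in $[0,T]$ therefore occupy the server exactly during $[0,5.5T]$, and no policy can give them an earlier mean departure time. The general proof is this argument with one induction over the layers.

The two ingredients are classical. The lower bound is a fluid form of the mean busy time inequality of machine scheduling \cite{GQSSW}. It also reflects the observation of Jarvis and Ratliff \cite{JR} that maximizing cumulative output at all times minimizes mean exit time. Computing exit times by matching cumulative input and output is standard for flows over time \cite{KS}, \cite[Section~2.3]{CCL}, and the resulting product formula along a path appears for three backlogged layers in \cite[Appendix~B]{WWM}. What we add is that these two facts suffice for the whole theorem. Both are proved below.

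Our contributions are the following. (i) We prove \cite[Theorem~3]{WWM} in full, without computing the delay of any competing policy. (ii) We read off from the equality case which static policies attain the bound, and recover the min-delay region of $N\times1$ networks \cite[Theorem~1]{WWM} for every $N$. (iii) We show that the necessity clause of \cite[Theorem~2]{WWM} and \cite[Conjecture~1]{WWM} fail as stated, and we prove both for fully connected overloaded networks under a connectivity assumption on the links in use. We do not treat the queue-based policies of \cite{WWM}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the complete proof of the main theorem. Section~\ref{sec:ext}, which that proof does not use, covers limited capacity and necessary conditions.

\section{Models, Definitions and Delay Metrics}
\label{sec:model}

In this section, we recall the model of \cite{WWM} and record how a packet passes through one node.

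\subsection{Network Model}

The nodes form finite layers $\V_1,\dots,\V_L$, where $L\ge2$. Every link goes from one layer to the next, and the topology is otherwise arbitrary. Traffic is a fluid, whose particles we call packets. It arrives at each ingress node $v\in\V_1$ at a constant rate $\lambda_v>0$. Each egress node $v\in\V_L$ has maximum service rate $\mu_v>0$. We write
\[
\Lambda=\sum_{v\in\V_1}\lambda_v,\quad M=\sum_{v\in\V_L}\mu_v,\quad
\rho=\frac{\Lambda}{\min\{\Lambda,M\}}.
\]
All queues are empty at the initial time, which we take to be $0$. Packets are never dropped and cross links instantly. Link capacities are unlimited, except in Section~\ref{subsec:cap}.

A \emph{static policy} $\mathbf g$ assigns a rate $g_{uv}\ge0$ to each link. The nominal ingress and egress rates of a node $v$ are
\[
a_v=\sum_u g_{uv},\qquad b_v=\sum_w g_{vw},
\]
except that $a_v=\lambda_v$ on $\V_1$ and $b_v=\mu_v$ on $\V_L$. Service is first-come-first-served. A backlogged node sends at rate $b_v$, and an empty node forwards its input up to rate $b_v$. In both cases the output is split among the outgoing links in proportion to $g_{vw}$. This is the treatment of empty nodes in \cite[Section~VI-B]{WWM}.

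\begin{definition}
A static policy is \emph{rate-proportional} if there are $\gamma_1,\dots,\gamma_L>0$ such that
\begin{equation}
\label{eqn:rp}
a_v=\gamma_l\,b_v,\qquad \forall v\in\V_l,\ \forall l=1,\dots,L.
\end{equation}
\end{definition}

\subsection{Departure Time at a Node}

Suppose that an initially empty node receives fluid at a constant rate $x$. It then sends at the constant rate $y=\min\{x,b_v\}$. A packet that enters at time $s$ is preceded by $xs$ units in total. If $y>0$, it therefore leaves at the time $s'$ given by
\begin{equation}
\label{eqn:node}
y\,s'=x\,s.
\end{equation}
This holds whether or not a backlog forms.

By induction over the layers, all actual rates under a static policy are constant in time. The \emph{throughput} is the total actual output rate of $\V_L$. A static policy has \emph{maximum throughput} if no static policy has a larger one.

\subsection{Delay Metrics}

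Fix $T>0$, and choose a packet uniformly from the $\Lambda T$ units that arrive in $[0,T]$. The \emph{average delay} $\Davg$ is its expected time in the network. Let $\bar D_v$ be the same expectation given that it enters at $v\in\V_1$. The \emph{maximum ingress delay} is $\Dmax=\max_v\bar D_v$. For static policies, conditioning on the arrival time and the path gives the formulas of \cite[Section~II-D]{WWM}.

Let $Z\in[0,\infty]$ be the time at which the chosen packet leaves the network. Its mean arrival time is $T/2$, so
\begin{equation}
\label{eqn:metrics}
\Dmax\ \ge\ \Davg=\mathbb E[Z]-T/2 .
\end{equation}

\section{Static Min-Delay Policies}
\label{sec:main}

In this section, we prove \cite[Theorem~3]{WWM}. The competing policies may vary with time and may serve packets in any order.

\begin{theorem}
\label{thm:main}
In an initially empty $L$-layer network with unlimited link capacity, let $\mathbf g$ be a rate-proportional policy with maximum throughput. Then for every $T>0$ it achieves $\Davg=\Dmax=D^*$, where
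\[
D^*:=\frac T2(\rho-1)=\frac T2\max\Big\{\frac{\Lambda}{M}-1,\,0\Big\},
\]
and no policy achieves a smaller value of either metric.
\end{theorem}

\begin{proof}
\textbf{Step 1: Lower bound.} Under any policy, at most $\min\{\Lambda,M\}z$ units leave the network by time $z$. Dividing by $\Lambda T$ gives $\Pr(Z\le z)\le z/(\rho T)$. Hence
\begin{equation}
\label{eqn:lower}
\mathbb E[Z]=\int_0^\infty\!\Pr(Z>z)\,dz
\ge\int_0^{\rho T}\!\Big(1-\frac z{\rho T}\Big)dz=\frac{\rho T}2 ,
\end{equation}
and \eqref{eqn:metrics} gives $\Dmax\ge\Davg\ge D^*$.

\textbf{Step 2: Each layer acts as one queue.} Let $G_0=\Lambda$ and $G_l=\sum_{v\in\V_l}b_v$, so that $G_L=M$. Summing \eqref{eqn:rp} over $\V_l$ gives $G_{l-1}=\gamma_lG_l$. Thus every $G_l$ is positive, and with $\pi_v=b_v/G_l$ we have
\[
a_v=\pi_vG_{l-1},\qquad b_v=\pi_vG_l,\qquad\forall v\in\V_l .
\]
Put $R_l=\min\{G_0,\dots,G_l\}$. We claim that each $v\in\V_l$ receives at rate $\pi_vR_{l-1}$ and sends at rate $\pi_vR_l$.

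The input rates are as claimed at layer $1$. If they are as claimed at layer $l$, then $v\in\V_l$ sends at rate $\min\{\pi_vR_{l-1},\pi_vG_l\}=\pi_vR_l$. For $l<L$, every link out of layer $l$ then runs at the same fraction $R_l/G_l$ of its nominal rate. So $w\in\V_{l+1}$ receives at rate $a_wR_l/G_l=\pi_wR_l$, which proves the claim.

By \eqref{eqn:node}, a packet that enters layer $l$ at time $s$ leaves it at time $sR_{l-1}/R_l$, whichever node it visits. These factors telescope. A packet that arrives at time $t$ thus leaves the network at time $\Lambda t/R_L$, and the throughput is $R_L$.

\textbf{Step 3: Maximum throughput.} We have $R_L\le\min\{\Lambda,M\}$. Multiplying all link rates by a large constant keeps the policy rate-proportional and makes $G_1,\dots,G_{L-1}$ exceed $\Lambda$. By Step~2, the scaled policy has throughput $\min\{\Lambda,M\}$. Since $\mathbf g$ has maximum throughput, $R_L=\min\{\Lambda,M\}$. Every packet that arrives at time $t$ therefore has delay $(\rho-1)t$. Averaging over $[0,T]$ gives $\bar D_v=D^*$ for every ingress node $v$.
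\end{proof}

The sufficient condition for single-hop networks in \cite[Theorem~2]{WWM} is \eqref{eqn:rp} with $L=2$ and $G_1\ge M$. It gives $R_2=\min\{\Lambda,M\}$, so it is a special case of Theorem~\ref{thm:main}.

\section{Extensions and Discussion}
\label{sec:ext}

In this section, we draw further conclusions from the same proof. The network is always initially empty.

\subsection{Limited Link Capacity}
\label{subsec:cap}

Suppose that links have capacities. Attach a source to the ingress nodes by arcs of capacity $\lambda_v$, and attach the egress nodes to a sink by arcs of capacity $\mu_v$. Let $F$ be the maximum flow value, which equals the minimum cut capacity \cite{FF}. Every departing packet crosses a minimum cut, so no policy delivers more than $Fz$ units by time $z$. A maximum flow, used as a static policy, has throughput $F$.

Steps 1 and 2 now apply with $\Lambda/F$ in place of $\rho$. Thus a feasible rate-proportional policy with maximum throughput, if one exists, minimizes both metrics, and the minimum is $\frac T2(\Lambda/F-1)$.

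\subsection{Sufficient and Necessary Conditions}

We return to unlimited capacity. For a static policy $\mathbf g$, let $\tilde{\mathbf g}$ be the vector of actual link rates, and let $x_v$ and $y_v$ be the actual input and output rates of $v$. If $x_v>0=b_v$ at some node, then both metrics are infinite, and we call $\mathbf g$ \emph{blocking}. Otherwise, we define the \emph{stretch} of each node with $x_v>0$ by
\[
\sigma_v=x_v/y_v=\max\{1,\,x_v/b_v\}.
\]
A path $p$ from $\V_1$ to $\V_L$ is \emph{used} if all its links have positive actual rate. By \eqref{eqn:node}, a packet that arrives at time $t$ and follows $p$ leaves at time $\sigma_pt$, where $\sigma_p=\prod_{v\in p}\sigma_v$.

\begin{theorem}
\label{thm:equality}
In an initially empty network, for a non-blocking static policy and any $T>0$, the following are equivalent: (a) $\Davg=D^*$; (b) $\Dmax=D^*$; (c) $\sigma_p=\rho$ for every used path $p$. They imply that the throughput is $\min\{\Lambda,M\}$.
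\end{theorem}

\begin{proof}
Under (c), every packet that arrives at time $t$ leaves at time $\rho t$. This gives (b) and throughput $\Lambda/\rho$. Step~1 shows that (b) implies (a).

Under (a), equality holds in \eqref{eqn:lower}, so $Z\le\rho T$ almost surely. Given a used path $p$, the time $Z$ is uniform on $[0,\sigma_pT]$, and hence $\sigma_p\le\rho$. But $\mathbb E[Z]=\rho T/2$ says that an average of the $\sigma_p$ with positive weights equals $\rho$. This proves (c).
\end{proof}

Theorem~\ref{thm:equality} describes all static minimizers whenever $D^*$ is attainable. By Step~3, this is so if the topology admits any rate-proportional policy. In particular it is so in a \emph{fully connected} network, where all links between adjacent layers are present. There we may take $g_{uv}=\pi_u\pi_v$, where $\pi_v=\lambda_v/\Lambda$ on $\V_1$, $\pi_v=\mu_v/M$ on $\V_L$, and $\pi_v=1/|\V_l|$ on each middle layer $\V_l$.

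\subsubsection{$N\times1$ networks}
We first recover \cite[Theorem~1]{WWM}. Write $g_i$ for the rate of the link from the $i$th ingress node to the single egress node.

\begin{corollary}
\label{cor:Nx1}
In an initially empty $N\times1$ network with unlimited link capacity, a static policy minimizes either metric if and only if $g_i\ge\lambda_i$ for all $i$, or the ratios $g_i/\lambda_i$ are all equal and $\sum_ig_i\ge M$.
\end{corollary}

\begin{proof}
Both sides of the equivalence exclude $g_i=0$. Since all paths share the egress node, (c) requires the ingress stretches $\max\{1,\lambda_i/g_i\}$ to have a common value $\sigma$. The egress node then receives at rate $\Lambda/\sigma$, so each path has stretch $\max\{\sigma,\Lambda/M\}$. This equals $\rho$ exactly when $\sigma=1$ or $1<\sigma\le\Lambda/M$.

The first case says that $g_i\ge\lambda_i$ for all $i$, and it includes the proportional vectors with $\sum_ig_i\ge\Lambda$. The second says that the ratios $g_i/\lambda_i$ are equal and $M\le\sum_ig_i<\Lambda$.
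\end{proof}

\subsubsection{General single-hop and multi-stage networks}
According to \cite[Conjecture~1]{WWM}, a static policy minimizes both metrics if and only if $\tilde{\mathbf g}$ is rate-proportional and has maximum throughput. For $L=2$, \cite[Theorem~2]{WWM} asserts the necessity of rate-proportionality among the policies with $b_v\le\lambda_v$ on $\V_1$, for which $\tilde{\mathbf g}=\mathbf g$.

Both statements need a further hypothesis. In the fully connected $2\times2$ network with $\boldsymbol\lambda=(4,4)$ and $\boldsymbol\mu=(1,1)$, take
\[
g_{11}=2,\qquad g_{22}=4,\qquad g_{12}=g_{21}=0 .
\]
The two used paths have stretches $2\cdot2$ and $1\cdot4$, and $\rho=4$. The policy is therefore optimal, although $\tilde{\mathbf g}=\mathbf g$ is not rate-proportional.

Call $\mathbf g$ \emph{stage-connected} if, for each $l<L$, the links from $\V_l$ to $\V_{l+1}$ with $g_{uv}>0$ form a connected undirected graph on $\V_l\cup\V_{l+1}$.

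\begin{corollary}
\label{cor:conj}
Consider an initially empty, fully connected $L$-layer network with unlimited link capacity and $\Lambda\ge M$. A stage-connected static policy $\mathbf g$ minimizes either metric if and only if $\tilde{\mathbf g}$ is rate-proportional and has maximum throughput.
\end{corollary}

The proof is in the appendix. For $L=2$, where throughput $M$ forces $G_1\ge M$, the corollary gives the necessity clause of \cite[Theorem~2]{WWM} under these hypotheses. It covers all policies with positive link rates. These are the policies to which the calculation in \cite[Appendix~A]{WWM} applies, since that calculation divides by each link rate.

\section{Conclusion and Future Work}

In an initially empty multi-stage fluid network with unlimited link capacity, a rate-proportional policy with maximum throughput releases packets in their order of arrival and at the largest possible rate. Counting departures then shows that it minimizes both delay metrics. The same count identifies the static policies that attain $D^*$ as the non-blocking ones whose used paths all have stretch $\rho$. Natural next cases are nonzero initial backlogs and topologies in which $D^*$ cannot be attained.

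\appendix

\subsection{Proof of Corollary \ref{cor:conj}}

\begin{proof}
Stage-connectivity implies, layer by layer, that every node has positive actual input and output rates. Hence $\mathbf g$ is non-blocking, every node lies on a used path, and $\tilde g_{uv}>0$ exactly when $g_{uv}>0$.

Suppose that $\tilde{\mathbf g}$ is rate-proportional and has maximum throughput. Used as a policy, $\tilde{\mathbf g}$ gives each non-egress node the nominal egress rate $y_v\le x_v$. By induction over the layers, it produces the same actual rates as $\mathbf g$, and hence the same delays. Theorem~\ref{thm:main} shows that $\mathbf g$ is optimal.

Conversely, suppose that $\mathbf g$ minimizes either metric. The minimum is $D^*$ because the network is fully connected. By Theorem~\ref{thm:equality}, every used path has stretch $\rho$ and the throughput is $M$, which is the maximum.

For a node $v$, let $\tau_v$ be the product of the stretches along a used path, from its start up to and including $v$. These numbers play the role of the node labels in \cite{KS,CCL}. The product does not depend on the path, because two initial segments ending at $v$ can be completed by the same final segment, and both completions have stretch $\rho$. Consequently
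\begin{equation}
\label{eqn:tau}
\tau_v=\tau_u\sigma_v\qquad\text{whenever } g_{uv}>0 .
\end{equation}
Two nodes with a common successor along links of positive rate thus have the same $\tau$. By stage-connectivity, $\tau$ is constant on each layer $l<L$, and it equals $\rho$ on layer $L$. Since $\sigma_v=\tau_v$ on $\V_1$, \eqref{eqn:tau} shows that $\sigma_v=x_v/y_v$ is constant on every layer.

Finally, throughput $M$ forces $y_v=\mu_v$ on $\V_L$. So $x_v$ and $y_v$ are the nominal ingress and egress rates of every node under $\tilde{\mathbf g}$, and $\tilde{\mathbf g}$ satisfies \eqref{eqn:rp}.
\end{proof}

\end{document}
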